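# Large deviations for multivariate L-statistics, with an application to toric Kähler metrics

Claude

*Autonomous unpublished manuscript*

**Summary:** A multivariate L-statistic integrates a weight against the optimal transport map from a reference law (uniform on a convex body, or spherical uniform) to the empirical measure. For integrable weights that are Lipschitz near the boundary, we prove a Large Deviations Principle (LDP), with the rate function suggested by Sanov's theorem, whenever the underlying law has moments of all orders. No exponential moment is needed, and no fixed number of moments is enough. For such laws, not carried by a hyperplane, all joint rate functions are convex exactly when the law is log-concave; in that case we give a dual formula for them. Finally, for the uniform reference law and a class of L-statistics of scale, we show that the associated Gibbs sample has bounded mean spread exactly when the statistic is uniformly K-stable. Together with known existence theorems, this gives a probabilistic criterion for, and a random construction of, extremal Kähler metrics on toric manifolds.

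*A.M.S. subject classification:* Primary: 60F10, secondary: 62G30, 49Q22, 53C55

*Key words and phrases:* Large deviations, L-statistics, optimal transport, K-stability

## 1 Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with law $F$ and empirical measure $F_n$. Fix a *reference law* $\rho$ on a bounded open convex set $\Omega\ni0$. It will be either the uniform law on $\Omega$, or the spherical uniform law, whose density on the unit ball is proportional to $|u|^{1-d}$.

For every probability measure $G$ on $\mathbb R^d$ there is a convex function $\phi_G$ on $\Omega$, unique up to a constant, whose gradient $Q_G$ maps $\rho$ to $G$ (McCann [19]). This gradient is the *quantile function* of $G$. Given a weight $a:\Omega\to\mathbb R^d$, our object of study is

$$A_n=L(F_n),\qquad\text{where}\quad L(G)=\int a\cdot Q_G\,d\rho. \tag{1.1}$$

For $d=1$ this is the classical L-statistic $\int_0^1aF_n^{-1}$, after a change of variable. Weights with compact support give trimmed means, and polynomial weights give L-moments as in Decurninge [9]. The weight $a(u)=u$ gives the maximal correlation risk measure of Ekeland, Galichon and Henry [13].

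These quantile functions were developed by Chernozhukov et al. [8] and, for the spherical reference law, by Hallin et al. [16]. Rates of convergence can be found in Ghosal and Sen [14].

The large deviations results we know of for L-statistics concern $d=1$. Groeneboom and Shorack [15] treat half-lines under a condition linking $a$ to the tails of $F$. Our starting point is the following theorem, in which $A(t)=\int_t^1a$.

**Theorem 1.1** *(Boistard [4]) Let $d=1$ and let $\rho$ be uniform on $(0,1)$.*

*(i) If $Ee^{tX_1^2}<\infty$ for all $t$ and $a\in L_2$, then $A_n$ satisfies a LDP.*

*(ii) If moreover $F$ is uniform on $[0,1]$ and $\int a=0$, the rate function is*
$$y\mapsto1+\sup_{\lambda,\mu}\Big\{\lambda+\mu y+\int_0^1\log(-\lambda-\mu A)\Big\}.$$

*(iii) If $F$ is standard exponential, the measure $F_n^{-1}(t)dt$ satisfies a LDP. Its rate function is the convex conjugate of $a\mapsto-\int_0^1\log\big(1-\frac{A(t)}{1-t}\big)dt$.*

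Part (i) comes from Sanov's theorem in a Wasserstein metric, followed by a contraction. This method extends to $\mathbb R^d$, but it has a definite limit: by Wang, Wang and Wu [24], Sanov's theorem holds in the metric $\mathcal W_1$ only if $F$ has all exponential moments. The proofs of (ii) and (iii) are specific to the two laws and to the line.

We obtain three results, valid in every dimension.

First, the LDP holds as soon as $F$ has all polynomial moments, for integrable weights that are Lipschitz near $\partial\Omega$. Weights that are unbounded near $\partial\Omega$, which Theorem 1.1(i) allows, are not covered. The difficulty is that no moment of $F_n$ of order at least one need be exponentially tight. The stability estimates for optimal maps in Delalande and Mérigot [10] and in [21] have constants that depend on such a moment, or on the support. We prove instead an estimate for $\phi_G$ in the uniform norm which does not depend on the remote part of $G$.

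Second, we extend the formulas in (ii) and (iii) to all log-concave densities. Among full-dimensional laws with all moments, these are the only ones whose joint rate functions are all convex.

Third, we study samples with density proportional to $e^{-nA_n}$, for uniform $\rho$ and a class of translation invariant statistics. On the line their spacings are independent exponential variables, as for the sample in (iii). In higher dimension their free energy is Donaldson's form [12] of the Mabuchi functional of toric geometry. The closest earlier work is by Berman and Önnheim [3], who obtain toric Kähler–Einstein metrics from particle systems built on the optimal assignment cost. This corresponds to $a(u)=u$. General weights give extremal metrics, in every toric Kähler class that contains one.

Sections 2, 3 and 4 contain these three results, in this order. The standard tools are collected in an appendix.

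We end with some notation. The density of $\rho$ is $w$; it is bounded below on $\Omega$. The diameter of $\Omega$ is $D$, and $B_R$ is the closed centered ball of radius $R$. We put $\operatorname{osc}f=\sup_\Omega f-\inf_\Omega f$, $m(G)=\int|x|\,dG$ and $\mathcal P_1=\{G:m(G)<\infty\}$. The Kullback information is $K(G,F)$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 LDP for multivariate L-statistics under moment conditions

The results are stated in Subsection 2.1. Subsection 2.2 gives examples, one of which shows that finitely many moments are not enough. The proofs are in Subsection 2.3.

### 2.1 Main results

We call a weight *admissible* if $a=a'+a''$, where $a'\in L_1(\rho)$ has compact support in $\Omega$, and $a''$ is bounded and satisfies

$$\Big|\int a''\cdot\nabla f\,d\rho\Big|\le C\operatorname{osc}f\quad\text{for all Lipschitz }f. \tag{2.1}$$

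By a cutoff and the divergence theorem, every $a\in L_1(\rho)$ which is Lipschitz near $\partial\Omega$ is admissible.

Given admissible weights $a_1,\dots,a_k$, let $L(G)\in\mathbb R^k$ have coordinates $\int a_j\cdot Q_G\,d\rho$, and let $A_n=L(F_n)$. Define

$$I_0(y)=\inf\{K(G,F):G\in\mathcal P_1,\ L(G)=y\},\qquad I(y)=\lim_{\epsilon\downarrow0}\inf_{|z-y|<\epsilon}I_0(z).$$

**Theorem 2.1** *Assume that $E|X_1|^p<\infty$ for every $p>0$ and that the weights are admissible.*

*(i) For every open set $O$, every Borel set $U$ and every $\epsilon>0$,*
$$\liminf\frac1n\log P(A_n\in O)\ge-\inf_OI,\qquad\limsup\frac1n\log P(A_n\in U)\le-\inf_{U^\epsilon}I_0,$$
*where $U^\epsilon$ is the open $\epsilon$-neighborhood of $U$. In particular, $A_n$ satisfies a weak LDP with rate function $I$.*

*(ii) If $k=1$, then $I_0$ is nonincreasing to the left of $L(F)$ and nondecreasing to its right, and $A_n$ satisfies the full LDP with rate function $I$.*

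*(iii) If $Ee^{t|X_1|}<\infty$ for some $t>0$, the full LDP holds for every $k$, and $I$ is good.*

With one exponential moment there is also a functional version. By contraction, it covers all weights that are continuous on $\bar\Omega$.

**Corollary 2.2** *If $Ee^{t|X_1|}<\infty$ for some $t>0$, then $\nu_n=Q_{F_n}\rho$ satisfies a LDP in the space of $\mathbb R^d$-valued measures on $\bar\Omega$, with the weak-$*$ topology. The rate function $\bar I$ is good. It is the lower semicontinuous envelope of the function equal to $K(G,F)$ at $Q_G\rho$, $G\in\mathcal P_1$, and to $+\infty$ elsewhere.*

### 2.2 Examples

**Example 2.3** *L-moments.* Polynomial weights are admissible. So every L-moment satisfies a LDP, for instance when the coordinates of $X_1$ are lognormal or Weibull, whatever their dependence. The same holds for $a(u)=u-\int v\,d\rho(v)$, which for $d=1$ gives a multiple of Gini's mean difference.

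**Example 2.4** *Finitely many moments are not enough.* Let $d=1$, let $\rho$ be uniform on $(0,1)$, and let $P(X_1>x)=x^{-p}$ for $x\ge1$, where $p>1$ is arbitrary. We construct $a\in C^\infty[0,1]$ such that

$$\limsup\frac1n\log P(A_n\ge2)\ge-p,\qquad\inf_{y\ge1}I_0(y)\ge p+\frac1{10}.$$

The upper bound of Theorem 2.1 therefore fails for this law.

Let $\delta=1/(8p)$ and $n_j=4^jn_0$ for $j\ge1$, with $n_0$ large. Take smooth functions $\theta_1,\theta_2$ with values in $[0,1]$, supported in $(1-\delta,1+\delta)$ and $(\frac13,\frac45)$ respectively, with $\theta_1(1)=1$ and $\theta_2=1$ on $[\frac12,\frac34]$. Put

$$\Phi(v)=\sum_{j\ge1}\big(e^{-n_j}\theta_1(n_jv)-e^{-\sqrt{n_j}}\theta_2(n_jv)\big),\qquad a(t)=\Phi'(1-t).$$

The bumps have disjoint supports, and $\Phi$ is smooth. If $G\in\mathcal P_1$ is carried by $[1,\infty)$ and has tail function $\bar G$, then $L(G)=\int_1^\infty\Phi(\bar G(x))\,dx$.

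For $n=n_j$ we get $A_n\ge e^{-n}(X_{(n)}-X_{(n-1)})-X_{(n-1)}$. Hence $A_n\ge2$ when $X_1,\dots,X_{n-1}\le n$ and $X_n\ge3ne^n$. This event has probability at least $e^{-1}(3n)^{-p}e^{-pn}$, which proves the first claim.

Now let $G\ll F$ with $L(G)\ge1$. Let $\ell_j$ be the length of the interval $\{|n_j\bar G-1|<\delta\}$, and let $J_j=\{\frac12\le n_j\bar G\le\frac34\}$. For some $j$,
$$e^{-n_j}\ell_j-e^{-\sqrt{n_j}}|J_j|\ge2^{-j}\ge1/n_j.$$
Dropping the index, we obtain $\ell\ge e^n/n$, $\bar G(\ell)\ge(1-\delta)/n$, $J\subset(\ell,\infty)$, $G(J)=1/(4n)$ and $F(J)\le p\,\ell^{-p}e^{\sqrt n-n}$. Apply (5.1) to $g=\log(\ell^p/n)1_{(\ell,\infty)}+(n-\sqrt n)1_J$:

$$K(G,F)\ge(1-\delta)\Big(p-\frac{(p+1)\log n}{n}\Big)+\frac{1-n^{-1/2}}4-\frac{1+p}n.$$

The right-hand side tends to $p+\frac18$. So the second claim holds when $n_0$ is large.

### 2.3 Proofs

**Lemma 2.5** *(a) For every compact $E\subset\Omega$ there is $\eta\in(0,1)$ such that $G(B_R)>1-\eta$ implies $\phi_G\le\inf\phi_G+RD$ on $E$.*

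*(b) If $G_j\to G$ weakly, then $\phi_{G_j}\to\phi_G$ locally uniformly, up to constants, and $Q_{G_j}\to Q_G$ almost everywhere and locally boundedly. If also $m(G_j)\to m(G)<\infty$, then $Q_{G_j}\to Q_G$ in $L_1(\rho)$, and $L(G_j)\to L(G)$ for admissible weights.*

**Proof:** (a) If $|\nabla\phi_G(u)|\le R$, then $\phi_G(u)\le\inf\phi_G+RD$. The convex set defined by the latter inequality thus has $\rho$-measure larger than $1-\eta$. If it misses a point of $E$, it misses a half-ball of radius $\operatorname{dist}(E,\partial\Omega)$. This is impossible for small $\eta$.

(b) By tightness and (a), the functions $\phi_{G_j}-\phi_{G_j}(0)$ are locally uniformly bounded. Being convex, they form a relatively compact sequence for locally uniform convergence. Along a convergent subsequence, the gradients converge almost everywhere and locally boundedly. The gradient of the limit maps $\rho$ to $G$, so it is $Q_G$. The last assertions follow from Scheffé's lemma and dominated convergence. □

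Fix $r>0$ with $B_{2r}\subset\Omega$, and let $\eta_0$ correspond to $E=B_{2r}$. The next proposition is the main step. Its constant does not depend on the two laws outside $B_R$.

**Proposition 2.6** *Let $R\ge1$ and $0<s\le1$. Let $G_0,G_1$ be compactly supported laws which coincide outside $B_R$. If $G_0(B_R)>1-\eta_0$ and $\mathcal W_1(G_0,G_1)\le s^{d+3}$, then*
$$\operatorname{osc}(\phi_{G_1}-\phi_{G_0})\le CRs,$$
*where $C$ depends only on $\rho$ and $r$.*

**Proof:** Normalize $\phi_i=\phi_{G_i}$ by $\inf\phi_i=0$, so that $\phi_i\le RD$ on $B_{2r}$. Put

$$\psi_i(x)=\sup_{u\in\Omega}\{x\cdot u-\phi_i(u)\},\qquad f=\phi_1-\phi_0,\qquad\chi=\psi_0-\psi_1.$$

Young's inequality and its equality case give

$$\chi(\nabla\phi_0)\le f\le\chi(\nabla\phi_1)\quad\text{a.e.} \tag{2.2}$$

The gap in the first inequality is
$$e(u)=\phi_1(u)+\psi_1(\nabla\phi_0(u))-u\cdot\nabla\phi_0(u)\ge0.$$
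Since $\chi$ is $2D$-Lipschitz,

$$\int e\,d\rho\le\int\chi\,d(G_1-G_0)\le2Ds^{d+3}. \tag{2.3}$$

*Step 1: comparison along segments.* If $\phi_0$ is differentiable at $u$ and $v$, then
$$\phi_1(v)\ge\phi_1(u)+(v-u)\cdot\nabla\phi_0(u)-e(u),\qquad\phi_0(v)\le\phi_0(u)+(v-u)\cdot\nabla\phi_0(v).$$
Subtract these inequalities, and apply the result to the consecutive points $u_l=u+\frac lN(v-u)$. The gradient terms telescope. Provided $\phi_0$ is differentiable at all the $u_l$, we get

$$f(u)-f(v)\le\sum_{l=0}^{N-1}e(u_l)+\frac DN|\nabla\phi_0(v)-\nabla\phi_0(u)|. \tag{2.4}$$

*Step 2: the oscillation of $\chi$ on $B_R$.* Fix $x\in B_R$; then $|\psi_0(x)|\le RD$. Choose $z\in\Omega$ with $x\cdot z-\phi_0(z)\ge\psi_0(x)-s$, so that $\phi_0(z)\le CR$. For $v\in B_{2r}$, put $u=(1-s)z+sv$. By convexity,
$$0\le\phi_0(u)\le CR,\qquad x\cdot u-\phi_0(u)\ge\psi_0(x)-CRs.$$
The second inequality gives $\chi(x)\le f(u)+CRs$. For $v\in B_r$, the first gives $|\nabla\phi_0(u)|\le CR/s$, and we also have $|\nabla\phi_0(v)|\le CR$.

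Let $v$ be uniform on $B_r$. Each $u_l$ is then uniform on a ball of radius at least $sr$ contained in $\Omega$. By (2.3), the mean of $e(u_l)$ is at most $Cs^3$. Let $\bar f$ be the mean of $f$ on $B_r$, and average (2.4) with $N=\lceil s^{-2}\rceil$:

$$\chi(x)\le\bar f+C\Big(Rs+Ns^3+\frac R{Ns}\Big)\le\bar f+CRs.$$

*Step 3: a maximum principle.* Let $t=\sup_{B_R}\chi$. The function $(\chi-t)_+$ vanishes on $B_R$, so it has the same integral under $G_0$ and $G_1$. By (2.2),
$$(\chi(\nabla\phi_0)-t)_+=(f-t)_+\quad\text{a.e.}$$
Thus $e=0$ almost everywhere on $\{f>t\}$. But $e(u)=0$ means that $\nabla\phi_0(u)$ is a subgradient of $\phi_1$ at $u$. So $\nabla f=0$ almost everywhere on $\{f>t\}$, and the locally Lipschitz function $(f-t)_+$ is constant. It vanishes almost everywhere on $\{\nabla\phi_0\in B_R\}$, a set of positive measure.

We conclude that $f\le t\le\bar f+CRs$ on the whole of $\Omega$. Exchanging $G_0$ and $G_1$ gives $f\ge\bar f-CRs$. □

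We also need the classical method of types, adapted to a countable alphabet.

**Lemma 2.7** *Let $p=(p_i)_{i\ge1}$ be a finite or countable probability vector with positive entries and $\sum p_i^s<\infty$ for all $s>0$. Let $\tau_n$ be the empirical law of $n$ independent draws from $p$. Then for all $x\ge0$,*
$$\limsup\frac1n\log P\big(K(\tau_n,p)\ge x\big)\le-x.$$

**Proof:** Each possible value $\tau$ satisfies $P(\tau_n=\tau)\le e^{-nK(\tau,p)}$. So for $0<s<1$ the probability is at most $e^{-(1-s)nx}\sum_\tau e^{-snK(\tau,p)}$. Use (5.1) with $g_i=0$ for $i\le N$ and $g_i=-\frac12\log p_i$ for $i>N$, and sum over the integers $n\tau_i$:

$$\sum_\tau e^{-snK(\tau,p)}\le\Big(1+\sum_{i>N}\sqrt{p_i}\Big)^{sn}(n+1)^N\prod_{i>N}\big(1-p_i^{s/2}\big)^{-1}.$$

The product is finite. Let $n\to\infty$, then $N\to\infty$, then $s\to0$. □

**Proof of Theorem 2.1.** *Lower bound.* Let $G\in\mathcal P_1$ with $K(G,F)<\infty$ and $L(G)\in O$. For a sample from $G$, almost surely $A_n\to L(G)$, by Lemma 2.5, and $\frac1n\sum\log\frac{dG}{dF}(X_i)\to K(G,F)$. A change of measure gives $\liminf\frac1n\log P(A_n\in O)\ge-K(G,F)$. Since $O$ is open, $\inf_OI_0=\inf_OI$.

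*Upper bound.* Let $E\subset\Omega$ be a compact convex set whose interior contains $B_{2r}$ and the supports of the $a_j'$. Let $\eta\le\eta_0$ correspond to $E$. Fix $R\ge1$ and $0<\delta<1$.

Consider the shells $U_0=B_R$ and $U_j=B_{2^jR}\setminus B_{2^{j-1}R}$. Cut $U_j$ into Borel cells of diameter at most $(\delta4^{-j}/R)^{d+3}$. This can be done with at most $C_{R,\delta}\,2^{jd(2d+7)}$ cells. Let $(W_i)$ be the cells with $p_i=F(W_i)>0$. As $F$ has all moments, $\sum p_i^s<\infty$ for every $s>0$. Define

$$\hat F_n=\sum_iF_n(W_i)\,F(\,\cdot\mid W_i).$$

This law has compact support, and $K(\hat F_n,F)=K(\tau_n,p)$ with $\tau_n=(F_n(W_i))_i$.

Suppose that $F_n(B_R)>1-\eta$. We pass from $F_n$ to $\hat F_n$ in finitely many steps, modifying one shell at a time. Proposition 2.6 applies to the $j$-th step with radius $2^jR$ and $s=\delta4^{-j}/R$. Summing over $j$ gives

$$\operatorname{osc}(\phi_{\hat F_n}-\phi_{F_n})\le C\delta. \tag{2.5}$$

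We claim that $|L(\hat F_n)-A_n|<\epsilon$ if $\delta$ is small enough, independently of $n$ and of the sample. For the parts $a_j''$ this follows from (2.1). For the parts $a_j'$, normalize both potentials to have infimum $0$, so that they map $E$ to $[0,RD]$. Take two sequences of such convex functions whose difference has oscillation tending to $0$. Along a subsequence, their gradients converge to a common limit, almost everywhere and boundedly on the support of $a_j'$. The claim follows by dominated convergence and contradiction.

Consequently,

$$P(A_n\in U)\le P\big(F_n(B_R)\le1-\eta\big)+P\Big(K(\hat F_n,F)\ge\inf_{U^\epsilon}I_0\Big).$$

The first term is at most $2^nF(B_R^c)^{\eta n}$, and Lemma 2.7 bounds the second. Letting $R\to\infty$ proves the upper bound. For compact $U$, the infimum over $U^\epsilon$ tends to $\inf_UI$ as $\epsilon\to0$. This proves (i).

(ii) Along $G_t=(1-t)F+tG$, the function $L(G_t)$ is continuous and $K(G_t,F)\le K(G,F)$. The intermediate value theorem gives the monotonicity. For $y>L(F)$ and small $\epsilon$, it follows that $\inf_{z>y-\epsilon}I_0(z)=\inf_{|z-y|<\epsilon}I_0(z)$. By (i),
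$$\limsup\frac1n\log P(A_n\ge y)\le-I(y),$$
and similarly on the left. A closed set which avoids $L(F)$ is covered by at most two such half-lines whose endpoints belong to it. For a closed set containing $L(F)$ the bound is trivial.

(iii) The contribution of the $a_j''$ is at most $\frac Cn\sum|X_i|$. That of the $a_j'$ is at most $CR$ when $F_n(B_R)>1-\eta$. So $A_n$ is exponentially tight, and (i) gives the result. □

**Proof of Corollary 2.2.** The total variation of $\nu_n$ is $\frac1n\sum|X_i|$, so $\nu_n$ is exponentially tight. The lower bound is proved as above.

Let $x<\bar I(\nu)$. Finitely many continuous weights separate $\nu$, by a positive distance, from the set $\{Q_G\rho:K(G,F)\le x\}$. By (5.1) this set is bounded in total variation, so the weights can be replaced by smooth ones. Theorem 2.1(i) then gives a neighborhood $O$ of $\nu$ with $\limsup\frac1n\log P(\nu_n\in O)\le-x$. This yields the upper bound on compact sets, and hence the LDP. □

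## 3 LDP for L-statistics with log-concave underlying law

For a weight which is admissible or continuous on $\bar\Omega$, let

$$\Lambda(a)=\sup_{G\in\mathcal P_1}\Big\{\int a\cdot Q_G\,d\rho-K(G,F)\Big\}.$$

Suppose that $F=e^{-V}dx$, with $V$ convex and lower semicontinuous. We write $V^*$ for the conjugate of $V$, and $s_F(b)=\sup\{b\cdot x:V(x)<\infty\}$.

A *dual pair* for $a$ consists of two finite measures on $\bar\Omega$, written in their Lebesgue decompositions. The first, $\beta=b\rho+\beta^s$, has values in $\mathbb R^d$. The second, $\mathsf M=M\rho+\mathsf M^s$, has positive semidefinite matrix values. They must satisfy

$$\int\operatorname{tr}(\nabla^2\phi\,d\mathsf M)=\int\nabla\phi\cdot(d\beta-a\,d\rho)\quad\text{for all }\phi\in C^\infty(\mathbb R^d). \tag{3.1}$$

**Theorem 3.1** *Assume that $F$ has all moments and is not carried by a hyperplane. The rate function $I$ is convex for every finite family of admissible weights if and only if $F$ has a log-concave density $e^{-V}$. In that case*

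$$I(y)=\sup_{\lambda\in\mathbb R^k}\Big\{\lambda\cdot y-\Lambda\Big(\sum_j\lambda_ja_j\Big)\Big\},\qquad\bar I(\nu)=\sup_{a\in C(\bar\Omega;\mathbb R^d)}\Big\{\int a\cdot d\nu-\Lambda(a)\Big\},$$

*and*

$$\Lambda(a)=\min\Big\{\int\big(V^*(b)-\log\det M-d-\log w\big)d\rho+\int s_F\Big(\frac{d\beta^s}{d|\beta^s|}\Big)d|\beta^s|\Big\}. \tag{3.2}$$

*The minimum is over the dual pairs for $a$, with $\min\emptyset=+\infty$.*

Before the proof, we check that (3.2) contains both formulas of Theorem 1.1.

**Remark 3.2** On $(0,1)$, condition (3.1) says that $\beta([0,1])=\int a$ and that $\mathsf M$ has density $\beta((t,1])-A(t)$.

For the uniform law, the cost of $\beta$ is the mass $\lambda$ of its positive part. When $\int a=0$, the best choice for given $\lambda$ is $\beta=\lambda(\delta_1-\delta_0)$. This gives Theorem 1.1(ii).

For the exponential law, the cost is $0$ if $\beta\le dt$, and infinite otherwise. When $\int a\le1$, the best choice is $\beta=dt-(1-\int a)\delta_0$. This gives Theorem 1.1(iii).

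Let $\mathcal C$ be the cone of convex functions on $\Omega$ with gradient in $L_1(\rho)$. We identify $G\in\mathcal P_1$ with $\phi_G\in\mathcal C$. The symbol $\nabla^2\phi$ denotes the density of the absolutely continuous part of the distributional Hessian. The differential entropy $h(G)$ is expressed in terms of $\nabla^2\phi_G$ in Proposition 5.2.

Fix a smooth probability density $\zeta$ with compact support in $\Omega$. For $0<s\le\frac12$, put

$$\Pi_sg(u)=\int g\big((1-s)u+sv\big)\zeta(v)\,dv.$$

**Lemma 3.3** *For $\phi\in\mathcal C$, the function $\phi_s=(1-s)^{-1}\Pi_s\phi$ is convex and smooth in a neighborhood of $\bar\Omega$. As $s\to0$, we have $\nabla\phi_s\to\nabla\phi$ in $L_1(\rho)$ and $\liminf h(\phi_s)\ge h(\phi)$. If $V$ is as above, then also $\limsup\int V(\nabla\phi_s)d\rho\le\int V(\nabla\phi)d\rho$.*

**Proof:** Convexity and smoothness follow from the definition. Let $w_s$ be the density defined by $\int\Pi_sg\,d\rho=\int gw_s\,du$. In the uniform case $w_s\le(1-s)^{-d}w$. In the spherical case
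$$w_s(z)\le C\int|z-sv|^{1-d}\zeta(v)\,dv\le Cw(z),$$
as is seen by treating $|z|\ge2s$ and $|z|<2s$ separately. So the operators $\Pi_s$ are uniformly bounded on $L_1(\rho)$. They converge to the identity on $C(\bar\Omega)$, hence on $L_1(\rho)$.

Now $\nabla\phi_s=\Pi_s\nabla\phi$ and $\nabla^2\phi_s\ge(1-s)\Pi_s\nabla^2\phi$. Jensen's inequality, applied to $V$ and to $-\log\det$, completes the proof. □

**Proof of Theorem 3.1.** Let $F=e^{-V}dx$ be log-concave. It has an exponential moment, and $V$ is bounded below. By Proposition 5.2, for $G\in\mathcal P_1$ with a density,

$$K(G,F)=\int\big(V(\nabla\phi_G)-\log\det\nabla^2\phi_G+\log w\big)d\rho. \tag{3.3}$$

This is convex in $\phi_G$, which is the known convexity of entropy along generalized geodesics ([20], [1, Chapter 9]). Since $L$ is linear in $\phi_G$, the functions $I_0$, $I$ and $\bar I$ are convex. The last two are proper and lower semicontinuous, so they equal their biconjugates. This gives the formulas for $I$ and $\bar I$.

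By Lemmas 3.3 and 2.5, the supremum defining $\Lambda(a)$ can be restricted to potentials that are smooth up to the boundary. We apply Proposition 5.3 with $\Theta\phi=(\nabla\phi,\nabla^2\phi)$ and $j(x,B)=V(x)-\log\det B$, where $j=+\infty$ unless $B$ is positive definite. Its hypothesis is met by $\phi(u)=x_0\cdot u+\epsilon|u|^2$, with $x_0$ interior to $\{V<\infty\}$ and $\epsilon$ small.

We have $j^*(b,-M)=V^*(b)-d-\log\det M$ for positive definite $M$, and $+\infty$ otherwise. The support function of the domain of $j$ at $(b,-M)$ is $s_F(b)$ if $M\ge0$, and $+\infty$ otherwise. Writing the dual variable as $(\beta,-\mathsf M)$, we obtain (3.1) and (3.2).

Conversely, suppose that all the functions $I$ are convex. Take compact sets $E_0,E_1$ of positive $F$-measure and $0<\lambda<1$. Put $G_i=F(\,\cdot\mid E_i)$ and

$$Q=(1-\lambda)Q_{G_0}+\lambda Q_{G_1},\qquad x=-(1-\lambda)\log F(E_0)-\lambda\log F(E_1).$$

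Let $(a_j)$ be a sequence of smooth compactly supported weights which separates locally bounded vector fields. By convexity, for each $k$ there is a law $G^k$ with
$$K(G^k,F)\le x+\frac1k,\qquad\Big|\int a_j\cdot(Q_{G^k}-Q)\,d\rho\Big|\le\frac1k\quad(j\le k).$$
The level sets of $K(\cdot,F)$ are weakly compact, so $(G^k)$ has a limit point $G$ with $K(G,F)\le x$. By Lemma 2.5, $Q_G=Q$. Thus $G$ is carried by $E=(1-\lambda)E_0+\lambda E_1$, and $-\log F(E)\le K(G,F)\le x$.

So $F$ is a log-concave measure. As it is not carried by a hyperplane, it has a log-concave density, by Borell [5]. □

## 4 LDP for the Gibbs law of an L-statistic

In this section $\rho$ is uniform on $\Omega$. We consider functionals of the form

$$L(\phi)=\int_{\partial\Omega}\phi\,d\sigma-\int S\phi\,d\rho. \tag{4.1}$$

We assume that $S$ is bounded, that $\sigma$ has a density between two positive constants with respect to surface measure, and that $L$ vanishes on affine functions. We place the origin at the barycenter of $\sigma$. Note that $\mathcal C\subset W^{1,1}(\Omega)$, and that the trace of $\phi\in\mathcal C$ is given by its radial limits.

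These functionals are L-statistics of scale. Indeed, the trace and Poincaré inequalities give $|L(\phi)|\le C\int|\nabla\phi|\,d\rho$ on $W^{1,1}(\Omega)$. By the Hahn–Banach theorem, $L$ has the form (1.1) with a bounded centered weight, which is admissible by (4.1). Conversely, every centered Lipschitz weight whose outward normal component is bounded below by a positive constant gives a functional (4.1), with $S=\operatorname{div}a$.

The statistic $A_n=L(F_n)$ is invariant under translations of the sample. We therefore set $x_n=0$ and define

$$Z_n=\int e^{-nA_n}\,dx_1\cdots dx_{n-1}.$$

When $Z_n<\infty$, let $P_n$ be the law with density $e^{-nA_n}/Z_n$, and let $E_n$ be its expectation.

To recenter the sample we use the trimmed mean $T(G)=\int\zeta Q_G\,du$, which is translation equivariant and weakly continuous. Let $\mathcal X=\{G:T(G)=0\}$, with the weak topology, and let $\tilde F_n$ be the translate of $F_n$ that lies in $\mathcal X$. The *free energy* is the translation invariant function

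$$\mathcal E(G)=L(G)-h(G)\ \text{ on }\mathcal P_1,\qquad\mathcal E=+\infty\ \text{ elsewhere}.$$

**Theorem 4.1** *For $L$ as in (4.1), the following are equivalent.*

*(a) Along some subsequence, $Z_n$ is finite and $E_n|X_1-X_2|$ is bounded.*

*(b) $L$ is uniformly K-stable: there is $\kappa>0$ such that $L(f)\ge\kappa\int_{\partial\Omega}(f-f(0))\,d\sigma$ for all convex $f$ that are smooth on $\bar\Omega$.*

*(c) $\mathcal E$ attains its infimum.*

*If they hold, $\mathcal E$ has a unique minimizer $G_*$ in $\mathcal X$, property (a) holds along the whole sequence, and $\frac1n\log Z_n\to-\mathcal E(G_*)$. Moreover, under $P_n$, $\tilde F_n$ satisfies a LDP in $\mathcal X$ with good rate function $\mathcal E-\mathcal E(G_*)$.*

By Lemma 3.3, the inequality in (b) extends to all $f\in\mathcal C$. For polytopes, this condition and the functional $\mathcal E$ come from Donaldson [12], and the existence of minimizers under such a condition is due to Zhou and Zhu [25].

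We give two consequences before the proof. Let $\bar\Omega=\bigcap_j\{l_j\ge0\}$ be a Delzant polytope, the $\nabla l_j$ being its primitive integer normals. It determines a compact toric manifold with a Kähler class. On the facet $\{l_j=0\}$, let $\sigma$ be the surface measure divided by $|\Omega|\,|\nabla l_j|$. Let $S$ be the unique affine function for which (4.1) vanishes on affine functions.

In the normalization of [12], a torus invariant extremal metric in this class is described by its symplectic potential $\phi_*$. This is a convex function with Guillemin's boundary behavior (in particular $\phi_*-\sum l_j\log l_j$ is smooth on $\bar\Omega$) which solves Abreu's equation

$$-\sum_{i,j}\partial_i\partial_j\big((\nabla^2\phi_*)^{-1}\big)_{ij}=S.$$

The metric has constant scalar curvature when $S$ is constant. We use two known facts.

- Such a potential exists if and only if (b) holds. Necessity is due to Chen, Li and Sheng [6]. Sufficiency rests on Chen and Cheng [7] and He [17]; see Apostolov [2] for an exposition.
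- The potential $\phi_*$ minimizes $\mathcal E$ among convex functions that are continuous on $\bar\Omega$ and smooth in $\Omega$ ([12, Proposition 3.3.4]).

**Corollary 4.2** *The Kähler class of a Delzant polytope contains an extremal metric if and only if $Z_n<\infty$ for all $n\geq2$ and $\sup_nE_n|X_1-X_2|<\infty$. In that case the random piecewise affine functions $\phi_{F_n}$ converge in $P_n$-probability to the symplectic potential of the metric, locally uniformly and up to affine functions.*

**Proof:** The equivalence follows from Theorem 4.1 and the first fact. By the second fact and Lemma 3.3, $\phi_*$ minimizes $\mathcal E$ on $\mathcal C$. So it equals $\phi_{G_*}$ up to an affine function. The LDP gives $\tilde F_n\to G_*$ in probability, and Lemma 2.5 concludes. □

For the standard simplex, with barycenter $\bar u$, the weight is $(d+1)(u-\bar u)$ and the metric is the Fubini–Study metric. Up to translation, $G_*$ is then the multivariate logistic law, with density $d!\,e^{\sum x_i}(1+\sum e^{x_i})^{-d-1}$.

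The second consequence concerns independent samples. The minimal free energy is the constant term of their rate function near $0$.

**Corollary 4.3** *Let $L$ satisfy (4.1) and (b). Let $F$ have all moments and a bounded continuous density, with supremum $f_{\max}$. As $y\downarrow0$, the rate function of Theorem 2.1 satisfies*

$$I(y)=d\log\frac dy-d+\mathcal E(G_*)-\log f_{\max}+o(1).$$

**Proof:** Dilating $G$ by $t$ changes $\mathcal E(G)$ into $tL(G)-h(G)-d\log t$, which is smallest at $t=d/L(G)$. Together with $K(G,F)\ge-h(G)-\log f_{\max}$, this gives the lower bound, with no error term.

For the upper bound, Lemma 3.3 provides a compactly supported $G$ whose free energy is close to $\mathcal E(G_*)$. Dilate it so that $L=y$, and translate it to a point where the density of $F$ is close to $f_{\max}$. □

We turn to the proof of Theorem 4.1. It needs two elementary inequalities. First, if $f\in\mathcal C$ is nonnegative, its variation along a chord is at most the sum of its two end values. Therefore

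$$\int|\nabla f|\,d\rho\le C\int_{\partial\Omega}f\,d\sigma. \tag{4.2}$$

Second, $|T(G)-z|\le C\int|x-z|\,dG$ for every $z$. So for $G\in\mathcal X$,

$$c\,m(G)\le\inf_z\int|x-z|\,dG\le\iint|x-x'|\,dG\,dG\le2m(G). \tag{4.3}$$

For $\Gamma\subset\mathcal X$, let $Z_n(\Gamma)$ be the integral defining $Z_n$, restricted to $\{\tilde F_n\in\Gamma\}$.

**Lemma 4.4** *The functions $L$ and $\mathcal E$ are lower semicontinuous on each compact set $\{m\le R\}$. If $O\subset\mathcal X$ is open and $\Gamma\subset\mathcal X\cap\{m\le R\}$ is closed, then*

$$\liminf\frac1n\log Z_n(O)\ge-\inf_O\mathcal E,\qquad\limsup\frac1n\log Z_n(\Gamma)\le-\inf_\Gamma\mathcal E.$$

**Proof:** Let $G_j\to G$ in $\{m\le R\}$, with potentials $\phi_j,\phi$ vanishing at $0$. By Lemma 2.5 and Rellich's theorem, $\phi_j\to\phi$ locally uniformly and in $L_1(\rho)$. For $u\in\partial\Omega$ and $0<t<1$ we have $\phi_j(u)\ge\phi_j(tu)/t$. Integrate against $\sigma$, and let $j\to\infty$ and then $t\to1$. This gives $\liminf L(G_j)\ge L(G)$.

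Let $\gamma=e^{-U}dx$ be the probability measure with $U(x)=\sqrt{|x|}+\text{const}$. Then $h(G)=\int U\,dG-K(G,\gamma)$, and $\int U\,dG$ is continuous on $\{m\le R\}$. So $\mathcal E$ is lower semicontinuous there.

By translation invariance and Fubini's theorem,

$$Z_n(\Gamma)=\frac1{|B_1|}\int_{(\mathbb R^d)^n}1\{\tilde F_n\in\Gamma,\ |T(F_n)|\le1\}\,e^{-nA_n}\,dx, \tag{4.4}$$

for any Borel set $\Gamma$. For $\Gamma$ as in the statement, write this as an expectation under $\gamma^{\otimes n}$. The empirical measure is confined to a compact subset of $\{m\le R+1\}$, on which $\int U\,dG-L(G)$ is bounded and upper semicontinuous. Proposition 5.1(ii) gives the upper bound.

Now let $G\in O$ have finite free energy and density $g$. For a sample from $G$, almost surely
$$\tilde F_n\to G,\qquad T(F_n)\to0,\qquad A_n\to L(G),\qquad-\frac1n\sum\log g(X_i)\to h(G).$$
A change of measure in (4.4) gives the lower bound. □

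The function $\mathcal E$ is strictly convex only in the absolutely continuous part of the Hessian. To obtain uniqueness we have to exclude a singular part.

**Lemma 4.5** *If $\phi\in\mathcal C$ minimizes $\mathcal E$, its distributional Hessian is absolutely continuous. Two minimizers differ by an affine function.*

**Proof:** Put $H=(\nabla^2\phi)^{-1}$ and $\ell=\log\det\nabla^2\phi\in L_1(\rho)$. Minimality along $t\mapsto t\phi$ gives $L(\phi)=d$. Minimality along $\phi+tf$, with $t\downarrow0$, gives by monotone convergence

$$L(f)\ge\int\operatorname{tr}(H\nabla^2f)\,d\rho\qquad(f\in\mathcal C). \tag{4.5}$$

We apply this to $f=\Pi_s\phi$, for small $s$.

*Step 1: the left-hand side.* By convexity, $f\le(1-s)\phi+Cs$ on $\partial\Omega$. Integrating $\nabla\phi$ along segments gives $\int|f-\phi|\,d\rho\le Cs$. Hence $L(f)\le d+Cs$.

*Step 2: the right-hand side.* Let $\mu\ge0$ be the singular part of the Hessian of $\phi$. Then

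$$\nabla^2f=(1-s)^2\big(\Pi_s\nabla^2\phi+\mu_s\big),\qquad\mu_s(u)=s^{-d}\int\zeta\Big(\frac{z-(1-s)u}s\Big)\mu(dz).$$

The inequality $\operatorname{tr}(HB)\ge d+\log\det(HB)$ gives
$$\int\operatorname{tr}(H\,\Pi_s\nabla^2\phi)\,d\rho\ge d-\int\ell\,(w-w_s)\,du.$$

To bound the last integral, let $g$ be the density of the law with potential $\phi$, and let $\alpha=1/(d+2)$. By Proposition 5.2 and Hölder's inequality,
$$\int e^{\alpha\ell}d\rho=w^\alpha\int g^{1-\alpha}\le w^\alpha\Big(\int(1+|x|)g\Big)^{1-\alpha}\Big(\int(1+|x|)^{-d-1}\Big)^\alpha<\infty.$$
The function $q=w-(1-s)^dw_s$ lies between $0$ and $w$, and its integral is $\theta=1-(1-s)^d\in[s,ds]$. By Jensen's inequality,
$$\int\ell(w-w_s)=\int\ell q-\theta\int\ell w_s\le\frac\theta\alpha\log\frac C\theta+C\theta\le Cs\log\frac1s.$$

We insert these estimates in (4.5). With $\Delta=\operatorname{tr}\nabla^2\phi$, we have $H\ge\Delta^{-1}\mathrm{Id}$, and so

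$$\int\frac{\operatorname{tr}\mu_s}\Delta\,d\rho\le Cs\log\frac1s. \tag{4.6}$$

*Step 3: the singular part vanishes.* Suppose that $\mu$ charges the interior of a closed ball $B\subset\Omega$. Then $\int_B\operatorname{tr}\mu_s\,d\rho\ge2c_0>0$ for small $s$. Since $\phi$ is Lipschitz near $B$, we have $|\nabla^2f|\le C/s$ on $B$, and hence $\operatorname{tr}\mu_s\le C/s$ there.

Let $\lambda=c_1/(s\log\frac1s)$, with $c_1$ small. By (4.6), the set $\{\Delta\le\lambda\}$ contributes at most $c_0$ to $\int_B\operatorname{tr}\mu_s\,d\rho$. Therefore, for all large $\lambda$,
$$\rho\big(B\cap\{\Delta>\lambda\}\big)\ge cs\ge\frac c{\lambda\log\lambda}.$$
Integration in $\lambda$ gives $\int_B\Delta\,d\rho=\infty$. This is impossible, since the Hessian of $\phi$ is a locally finite measure. So $\mu=0$.

Finally, by strict concavity of $\log\det$, two minimizers have the same $\nabla^2\phi$ almost everywhere. Their distributional Hessians then coincide. □

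**Proof of Theorem 4.1.** *(a) implies (c).* By (4.4), the sample is exchangeable up to translation. By (4.3), there is then an $R$ such that $E_nm(\tilde F_n)\le R/2$ along the subsequence. With $\Gamma=\mathcal X\cap\{m\le R\}$, Markov's inequality gives $Z_n\le2Z_n(\Gamma)$. Lemma 4.4 yields $\inf_\Gamma\mathcal E\le\inf\mathcal E$, and the infimum over $\Gamma$ is attained.

*(c) implies (b).* Let $\phi$ be a minimizer. By (4.5), $L\ge0$ on $\mathcal C$. If $L(f)=0$, then $\phi+f$ is also a minimizer, so $f$ is affine by Lemma 4.5.

We finish with the compactness argument of [6]. Both sides of (b) are unchanged when an affine function is added to $f$. So if (b) fails, there are convex functions $f_j\ge f_j(0)=0$ with $\int f_j\,d\sigma=1$ and $L(f_j)\to0$. By (4.2), a subsequence converges locally uniformly and in $L_1(\rho)$ to some $f\in\mathcal C$ with $f\ge f(0)=0$. Lemma 4.4 gives $L(f)\le0$. So $f$ is affine, hence zero. But then $L(f_j)\to1$ by (4.1), a contradiction.

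*(b) implies the other assertions.* Subtract from $\phi_G$ a supporting affine function at $0$, and use (b), (4.2) and (4.3). This gives $L(G)\ge2c\,m(G)$ on $\mathcal X\cap\mathcal P_1$.

By (5.1), $h(G)\le c\,m(G)+C$. So $m$ is bounded on the level sets of $\mathcal E$ in $\mathcal X$, and these are compact by Lemma 4.4. Thus a minimizer exists, and it is unique in $\mathcal X$ by Lemma 4.5.

On $\{|T(F_n)|\le1,\ m(\tilde F_n)\ge R\}$ we have $A_n\ge cR+c\,(\frac1n\sum|x_i|-1)$. By (4.4),

$$Z_n(\{m\ge R\})\le C^ne^{-cnR}\qquad(R\ge0). \tag{4.7}$$

In particular $Z_n<\infty$. By (4.7), the upper bound of Lemma 4.4 extends to all closed subsets of $\mathcal X$. This gives the limit of $\frac1n\log Z_n$ and the LDP. Finally $Z_n\ge C^{-n}$, so (4.7) shows that $E_nm(\tilde F_n)$ is bounded. By (4.3), property (a) holds along the whole sequence. □

## 5 Appendix

We collect the standard results used above. For large deviations we follow Dembo and Zeitouni [11].

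A sequence $(Y_n)$ satisfies a LDP with lower semicontinuous rate function $I$ if $\liminf\frac1n\log P(Y_n\in O)\ge-\inf_OI$ for open $O$, and $\limsup\frac1n\log P(Y_n\in U)\le-\inf_UI$ for closed $U$. The LDP is *weak* if the upper bound is required only for compact $U$. The rate function is *good* if its level sets are compact.

For measurable $g$ that is bounded below or $G$-integrable, with $\int e^g\,dF<\infty$, the Donsker–Varadhan inequality reads

$$K(G,F)\ge\int g\,dG-\log\int e^g\,dF. \tag{5.1}$$

**Proposition 5.1** *([11], Lemmas 1.2.18 and 4.3.6, Theorem 6.2.10)*

*(i) A weak LDP for an exponentially tight sequence is a full LDP, with a good rate function.*

*(ii) Let $F_n$ be the empirical measure of an i.i.d. sample from $\gamma$. If $\Psi$ is bounded and upper semicontinuous on a weakly compact set $\Gamma$, then*
$$\limsup\frac1n\log E\big[1_\Gamma(F_n)e^{n\Psi(F_n)}\big]\le\sup_\Gamma\{\Psi-K(\cdot,\gamma)\}.$$

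The entropy of a law $G$ with density $g$ is $h(G)=-\int g\log g$, and $h(G)=-\infty$ if there is no density. On $\mathcal P_1$ we have $h<+\infty$. For maximum entropy arguments of the kind used in Lemma 4.4, in dimension one, see Matzberger and Prochno [18].

**Proposition 5.2** *([20, Theorem 4.4], [1, Lemma 5.5.3]) A law $G\in\mathcal P_1$ has a density $g$ if and only if $\det\nabla^2\phi_G>0$ almost everywhere. In that case $g(\nabla\phi_G)\det\nabla^2\phi_G=w$ almost everywhere, and therefore*
$$h(G)=\int\big(\log\det\nabla^2\phi_G-\log w\big)\,d\rho.$$

**Proposition 5.3** *([22, Theorem 5], [23, Theorem 19]) Let $j:\mathbb R^N\to(-\infty,+\infty]$ be convex and lower semicontinuous, and let $s_j$ be the support function of its domain. Let $\Theta$ be a linear map from a vector space to $C(\bar\Omega;\mathbb R^N)$. Assume that its range contains a function with values in the interior of the domain of $j$. Then, for every linear form $L$,*

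$$\sup_\phi\Big\{L(\phi)-\int j(\Theta\phi)\,d\rho\Big\}=\min_\mu\Big\{\int j^*(\mu^a)\,d\rho+\int s_j\Big(\frac{d\mu^s}{d|\mu^s|}\Big)d|\mu^s|\Big\}.$$

*The minimum is over the $\mathbb R^N$-valued measures $\mu=\mu^a\rho+\mu^s$ on $\bar\Omega$ such that $\int\Theta\phi\cdot d\mu=L(\phi)$ for all $\phi$.*

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient flows in metric spaces and in the space of probability measures*. Birkhäuser, Basel, second edition, 2008.

[2] V. Apostolov. The Kähler geometry of toric manifolds. Lecture notes, arXiv:2208.12493, 2022.

[3] R. J. Berman and M. Önnheim. Propagation of chaos, Wasserstein gradient flows and toric Kähler–Einstein metrics. *Anal. PDE*, 11:1343–1380, 2018.

[4] H. Boistard. Large deviations for L-statistics. *Statist. Decisions*, 25:89–125, 2007.

[5] C. Borell. Convex set functions in $d$-space. *Period. Math. Hungar.*, 6:111–136, 1975.

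[6] B. Chen, A.-M. Li, and L. Sheng. Uniform K-stability for extremal metrics on toric varieties. *J. Differential Equations*, 257:1487–1500, 2014.

[7] X. Chen and J. Cheng. On the constant scalar curvature Kähler metrics (II): Existence results. *J. Amer. Math. Soc.*, 34:937–1009, 2021.

[8] V. Chernozhukov, A. Galichon, M. Hallin, and M. Henry. Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.*, 45:223–256, 2017.

[9] A. Decurninge. Multivariate quantiles and multivariate L-moments. arXiv:1409.6013, 2014.

[10] A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 172:3321–3357, 2023.

[11] A. Dembo and O. Zeitouni. *Large deviations techniques and applications*. Springer, New York, second edition, 1998.

[12] S. K. Donaldson. Scalar curvature and stability of toric varieties. *J. Differential Geom.*, 62:289–349, 2002.

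[13] I. Ekeland, A. Galichon, and M. Henry. Comonotonic measures of multivariate risks. *Math. Finance*, 22:109–132, 2012.

[14] P. Ghosal and B. Sen. Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing. *Ann. Statist.*, 50:1012–1037, 2022.

[15] P. Groeneboom and G. R. Shorack. Large deviations of goodness of fit statistics and linear combinations of order statistics. *Ann. Probab.*, 9:971–987, 1981.

[16] M. Hallin, E. del Barrio, J. Cuesta-Albertos, and C. Matrán. Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.*, 49:1139–1165, 2021.

[17] W. He. On Calabi's extremal metric and properness. *Trans. Amer. Math. Soc.*, 372:5595–5619, 2019.

[18] S. Matzberger and J. Prochno. Large deviations and the asymptotic geometry of Lorentz balls. arXiv:2611.20761, 2026.

[19] R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 80:309–323, 1995.

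[20] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128:153–179, 1997.

[21] OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

[22] R. T. Rockafellar. Integrals which are convex functionals. II. *Pacific J. Math.*, 39:439–469, 1971.

[23] R. T. Rockafellar. *Conjugate duality and optimization*. SIAM, Philadelphia, 1974.

[24] R. Wang, X. Wang, and L. Wu. Sanov's theorem in the Wasserstein distance: a necessary and sufficient condition. *Statist. Probab. Lett.*, 80:505–512, 2010.

[25] B. Zhou and X. Zhu. Minimizing weak solutions for Calabi's extremal metrics on toric manifolds. *Calc. Var. Partial Differential Equations*, 32:191–217, 2008.
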